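# Hiding Counts in Random Boolean Hidden Databases with a Near-Optimal Number of Dummy Tuples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Zhang, Das and Chaudhuri proposed inserting dummy tuples to protect COUNT aggregates behind a top-$k$ search form. Their guarantee covers uniform samplers, certifies $O(n)$ queries per sample on $n$ attributes, and does not bound the number of dummies.

We determine the trade-off between dummies and queries, up to logarithmic factors, in the following model. The $m$ Boolean tuples are independent, and their law is within a constant factor of a public law under which no attribute is predictable from the others. Dummies may share searchable values. We show that $N=\Omega(km)$ dummies slow down estimation by a factor $\Omega(nN/(km\ln N))$. This holds against every adaptive attacker that ignores the tuples on overflowing pages, even one that recognizes dummies. It requires either that $N=\Omega(knm)$, or that the data law is known to the owner and within 25% of the public law. If the owner may rank the dummies, all attackers are covered, at the cost of two more logarithmic factors. When the sensitive queries partition the domain, no scheme that keeps real tuples retrievable achieves more than $O(nN/(km))$.

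## 1. INTRODUCTION

A search form is meant to reveal individual records. Its owner may still want to keep totals confidential.

**Example:** A parts wholesaler lets customers filter its stock and shows at most $k$ matches per search. Each listing is public. A competitor who learns how many parts of one kind remain can time a price increase.

Dasgupta, Zhang, Das and Chaudhuri [DZDC09] introduced this problem and a defense, COUNTER-SAMPLER, that inserts dummy tuples. Their main theorem (Theorem 4.2) concerns $m$ Boolean tuples, a limit of $u$ queries, and a COUNT answer in $[x,y]$. It says that uniform samplers fail, with probability at least one half, to locate the answer in an interval of length $\varepsilon$ with confidence $\delta$. It requires the algorithm's parameter $d$ to be large enough, and its parameter $b$ to satisfy

$$b\ \ge\ d+\frac{3\varepsilon^2u}{32\min\{x(m-x),\,y(m-y)\}\,(\operatorname{erf}^{-1}\delta)^2}.$$

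This leaves three gaps.

- Since $b-d\le n$, the guarantee ends at $u=O(nxm/\varepsilon^2)$ for fixed $\delta$, however many dummies the owner accepts.
- Later attacks estimate counts without drawing uniform samples [DJJ+10]. As Jin et al. [JZMD11] observe, the guarantee does not address them.
- The stated objective is to minimize the number of dummies, but that number is studied only experimentally.

**Technical Challenge:** Find how many dummies are needed to withstand $u$ adaptive queries, whatever estimator the attacker uses.

**Our Approach:** A *block* is a set of $k+1$ dummies at one point, so every query containing it overflows. We place a block next to each real tuple in a random direction, and add many decoys. We show that uncovering the tuple beside a block costs nearly $n$ queries on average. We then bound the Fisher information of everything the attacker sees, including empty and overflowing answers.

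A count of order $x$ can be estimated within $\varepsilon$ by retrieving about $x^2/(\varepsilon^2+x)$ of its tuples. We call the ratio of the tolerated query limit to this number the *slowdown*. For $x=\Theta(m)$, $\varepsilon\ge\sqrt m$ and $N=\Omega(km)$, the results compare as follows, under the conditions in the abstract.

| Result | Attackers | Slowdown with $N$ dummies |
|---|---|---|
| [DZDC09] | uniform samplers | at most $O(n)$ certified; $N$ not bounded |
| Theorem 4.4 | all that ignore overflowing pages | $\Omega\big(nN/(km\ln N)\big)$ |
| Theorem 4.4, owner ranks dummies | all | $\Omega\big(nN/(km\ln^2N\ln n)\big)$ |
| Theorem 3.1, limit for all schemes | one explicit attack | $O\big(nN/(km)\big)$ |

**Summary of Contributions:**

- We give an algorithm, BLOCK-GUARD, whose guarantee grows almost linearly with $N$. It need not be told which queries are sensitive.
- We give an attack showing that its number of dummies is optimal up to logarithmic factors (Corollary 4.5).
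- We make the attacker's prior knowledge explicit. The guarantee needs a data model and enough prior uncertainty about the answer, neither of which is stated in [DZDC09]. Section 2.2 explains why some such assumption is unavoidable against our attackers.

Section 2 defines the model, and Section 3 presents the attack and the ideas of the defense. Section 4 contains the algorithm and its analysis. Sections 5 to 7 give case studies, related work and final remarks.

## 2. PRELIMINARIES

### 2.1 Hidden Databases

There are $n\ge2$ searchable Boolean attributes. Their values form a tuple's *point* in $\{0,1\}^n$, and $t^i$ denotes the point $t$ with attribute $i$ flipped. Several tuples may share a point, differing in unsearchable attributes that we assume are uninformative. Each tuple carries a *flag*, real or dummy.

A query fixes some attributes, and we identify it with the subcube it selects. If it contains more than $k$ tuples, it *overflows* and returns a notice with the $k$ top-ranked tuples. Otherwise it is *valid* and returns all its tuples, possibly none. The site ranks tuples by a fixed order on points and flags.

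### 2.2 Privacy Requirements

Fix $0<\gamma\le1/2$ and $\kappa\ge2$. Public knowledge is a distribution $\nu$ on points satisfying

$$\nu(t)\ge\gamma\,\big(\nu(t)+\nu(t^i)\big)\qquad\text{for all }t,i.\tag{1}$$

That is, each value of an attribute has probability at least $\gamma$ given all the other attributes. Product distributions with marginals in $[\gamma,1-\gamma]$ qualify. So does any distribution after each bit is flipped independently with probability $\gamma$. From (1),

$$\gamma\le\frac{\nu(t^i)}{\nu(t)}\le\frac1\gamma,\qquad \nu(Q)\le e^{-\gamma h}\ \text{ if $Q$ has $h$ predicates}.\tag{2}$$

The data law $\mu$ is drawn from a public prior, and $w=\mu/\nu$ always takes values in $[1/\kappa,\kappa]$. The real tuples are $m$ independent draws from $\mu$. The answer $X$ to a COUNT query $Q$ is the number of real tuples in $Q$.

**Definition 2.1:** Let $0<x<y$. A *segment* for $Q$ is a prior that draws $z$ uniformly from $[x,y]$ and sets $\mu=\mu_z$, where $\mu_z$ is affine in $z$, $m\mu_z(Q)=z$, and $|\partial_z\mu_z(t)|\le\kappa\nu(t)/x$ for all $t$. We call $Q$ *uncertain over $[x,y]$* if the prior is a mixture of such segments.

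For example, if $\nu(Q)\le1/2$, take
$$\mu_z=\frac zm\,\nu(\cdot\mid Q)+\Big(1-\frac zm\Big)\nu(\cdot\mid \text{not }Q),$$
with $z$ within 25% of $m\nu(Q)$. This is a segment with $\kappa=2$ and $|w-1|\le1/4$.

Many queries can be uncertain at once. For uniform $\nu$, pair up the cells of a GROUP BY and shift an independent, uniformly distributed amount of mass within each pair.

We use the privacy game of [DZDC09], reading confidence as posterior probability.

**Definition 2.2:** An attacker *wins* if, given what it has seen, some interval of length $\varepsilon$ contains $X$ with probability above $\delta$. A scheme gives *$(\varepsilon,\delta,p)$-privacy* if every attacker with at most $u$ queries wins with probability at most $p$.

Some assumption on the data is necessary. Suppose the real tuples occupy a random half of a known list of $2m$ points. As long as they remain retrievable, an attacker who reads flags obtains one sample per two point queries on average, whatever dummies are present.

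### 2.3 Attack: Two Classes of Strategies

Attackers are adaptive, randomized and computationally unbounded. They know $m$, $\nu$, the prior and the defense algorithm. They can also read the flags, which [DZDC09] protects with a CAPTCHA.

A *valid-query attacker* sees only the notice when a query overflows. This formalizes the restriction in [DZDC09, Section 3.1] that overflowing pages supply neither samples nor new queries. An *unrestricted attacker* also sees the $k$ returned tuples.

### 2.4 Defense: Admissible Insertions

The owner inserts dummies and never changes or removes real tuples. It can sample from $\nu$, which plays the role of the dummy-generating oracle of [DZDC09].

The *loss probability* of a scheme is the probability that the point query of some real tuple overflows. We require it to be small, since otherwise the owner could simply bury its data.

### 2.5 Problem Definition

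**Problem:** Given $u$ and a family of sensitive queries, minimize the expected number of dummies, subject to $(\varepsilon,\delta,p)$-privacy for each query and small loss probability.

Throughout, $C$ denotes constants that depend only on $\gamma$ and $\kappa$. Logarithms and entropies are natural.

## 3. ESTIMATION ATTACK AND DEFENSE

### 3.1 An Attack on Every Scheme

The attack crawls a random part of $Q$. It combines the Horvitz–Thompson estimator [HT52] with the usual charging argument for crawling (see [SZTJ12]).

**Theorem 3.1:** *Let $0<\delta,p<1$ and $\xi=(1-\delta)(1-p)/4$. Assume $n\ge\gamma^{-1}\ln m$ and $z_0:=m\nu(Q)\ge1$. Suppose a scheme has loss probability at most $\xi$ and leaves an expected number $M$ of tuples, real or dummy, in $Q$. Then a valid-query attacker wins with probability above $p$ using at most*
$$\frac{C}{\xi^2}\Big(z_0+\frac{nM}{k}\Big)\frac{z_0}{\varepsilon^2+z_0}$$
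*queries.*

**Proof.** Without issuing queries, split $Q$ repeatedly on unfixed attributes until every piece has $\nu$-mass at most $1/m$. This is possible by (2). By (1), every piece has mass at least $\gamma/m$, so there are at most $z_0/\gamma$ pieces.

Keep each piece independently with probability $\pi=\min\{1,8\kappa^2z_0/(\xi\varepsilon^2)\}$. Crawl a kept piece by querying it and, if it overflows and is not a point, recursing on two halves along the next unfixed attribute.

If all pieces were crawled, each tuple would lie in at most $n$ queries that get split, and each such query would hold more than $k$ tuples. The expected cost is therefore at most $\pi(z_0/\gamma+2nM/k)$. Abort rather than exceed $1/\xi$ times this bound. This gives the stated query limit, and aborting has probability at most $\xi$.

Let $X_P$ count the real tuples in piece $P$, and let $\hat X=\pi^{-1}\sum_{P\text{ kept}}X_P$. Unless there is an abort or a loss, the attacker knows $\hat X$. Since $m\mu(P)\le\kappa$,
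$$\mathbb E(\hat X-X)^2=(\pi^{-1}-1)\sum_P\mathbb EX_P^2\le(\pi^{-1}-1)\,2\kappa^2z_0 .$$
By Chebyshev's inequality, $\Pr(|\hat X-X|>\varepsilon/2)\le\xi$. Hence the attacker's interval $\hat X\pm\varepsilon/2$ fails with probability at most $3\xi$. By Markov's inequality, its posterior failure probability reaches $1-\delta$ with probability at most $3\xi/(1-\delta)<1-p$. ∎

### 3.2 Packing, Guards and Decoys

The attack pays $O(n)$ queries per $k$ tuples. A near-optimal defense must make every attacker pay almost as much. We use three kinds of dummies.

- *Packing blocks*, at random points, make broad queries overflow.
- A *guard* is a block at a random neighbor of a tuple. A valid query containing that tuple must fix the one attribute on which the two differ.
- *Decoys* are dummy tuples with their own guards. They ensure that most successful searches end at a dummy.

The first two adapt the high-level packing and neighbor insertion of [DZDC09]. Their neighbor insertion forces all short queries containing a tuple to overflow. We leave many such queries valid and prove that they are hard to find.

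## 4. BLOCK-GUARD

### 4.1 Algorithm BLOCK-GUARD

The parameters are an integer $\rho\ge2$ and a switch $\beta\in\{0,1\}$. Put $G=\rho m$. The *plain* version, $\beta=0$, needs only samples from $\nu$. The *balanced* version, $\beta=1$, requires that the owner can evaluate $w$ and that $|w-1|\le1/4$ always holds.

**Algorithm BLOCK-GUARD$(\rho,\beta)$**

1. Insert $G$ packing blocks at independent points drawn from $\nu$.
2. For $j=1,\dots,m$, form a group of *seeds* $t_{j1},\dots,t_{j\rho}$:
   - Choose $R_j$ uniformly in $\{1,\dots,\rho\}$. Seed $R_j$ is the $j$-th real tuple.
   - Draw the other seeds independently from $\nu$.
   - If $\beta=1$, let $\bar w$ be the mean of $w$ over these other seeds. Accept them with probability $\frac23(1+w(t_{jR_j})-\bar w)$, and redraw them until they are accepted.
   - Insert each of the other seeds as one dummy.
3. For each seed, choose a uniform attribute $i_{jr}$ and insert a guard block at $t_{jr}^{\,i_{jr}}$.
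4. (Only against unrestricted attackers.) Rank the packing blocks first, then the guards in order of $(j,r)$, then the seeds in the site's order. Keep each block consecutive.

The algorithm inserts fewer than $(2k+3)G$ dummies and draws $O(G)$ samples in expectation.

Write $\omega_{jr}=(t_{jr},i_{jr})$, and let $\lambda$ be the product of $\nu$ and the uniform law on attributes. Given $\mu$, the groups and the packing blocks are independent. Relative to $\lambda^\rho$ times the uniform law of $R$, a group has density

$$f(\omega,R)=w(t_R)-\beta\Big(\frac1{\rho-1}\sum_{r\ne R}w(t_r)-1\Big)\in[1/\kappa,\kappa].\tag{3}$$

For $\beta=1$, this holds because the mean acceptance probability, given the real tuple, is $\frac23w(t_R)$. Averaging $f$ over $R$ then gives exactly 1. We will use two consequences, both for fixed $\mu$.

- **(F1)** Given all other variables, $\omega_{jr}$ has a density relative to $\lambda$ whose values are within a factor $\kappa^2$ of each other. In particular, the density is at most $\kappa^2$.
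- **(F2)** The seeds are independent, each with law at most $\kappa\nu$. For $\beta=0$ this holds given the $R_j$. For $\beta=1$ it holds without that conditioning.

By (F1) and (2), a real tuple shares its point with a block or another seed with probability at most $3G\kappa^2e^{-\gamma n}$. The loss probability is therefore at most

$$3\kappa^2mG\,e^{-\gamma n}.\tag{4}$$

### 4.2 Privacy Guarantee

By conditioning on its coins, we take the attacker to be deterministic. We may also assume that it issues exactly $u$ queries on every sequence of answers.

A query is *block-free* if it contains no packing block and no guard. A seed is *opened* if the attacker issues a block-free query containing it. Let $T$ be the number of opened seeds. The first two lemmas hold for every fixed $\mu$.

**Lemma 4.1:** *For a valid-query attacker, $\mathbb ET\le Cu\ln G/n$.*

**Proof.** Fix a seed $g$. Condition on all the $R_j$ and on every $\omega$ except $\omega_g$. Let $B$ be the list of packing points, which remains random.

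For a point $c$, the *shadow run at $c$* is the attacker's run when $g$ and its guard are replaced by one block at $c$. Let $Z_s(c)=1$ if query $s$ of that run contains this block and no other block, and let $Z_s(c)=0$ otherwise. Let $F(c)$ be the set of attributes fixed by at least one query with $Z_s(c)=1$.

*Step 1: $F(c)$ is small on average.* Draw $c$ from $\nu$. Given $B$, the vector $Z=(Z_1,\dots,Z_u)$ determines the shadow run. Indeed, if $Z_s=1$ the answer is an overflow, and if $Z_s=0$ the answer is what it would be without the block at $c$.

All points with the same $Z$ therefore have the same $F$ and agree on the attributes in $F$. By (2), they have total mass at most $e^{-\gamma|F|}$. Hence
$$\gamma\,\mathbb E|F(c)|\le H(Z\mid B)\le\sum_{s=1}^uH(Z_s).$$

The point $c$ and the $G$ packing points are i.i.d., and permuting them does not change the run. At most one of these blocks can be the only block in query $s$. Thus $\Pr(Z_s=1)\le1/(G+1)$, which gives
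$$\mathbb E|F(c)|\le\frac{u\ln(e(G+1))}{\gamma\,(G+1)}.\tag{5}$$

*Step 2: opening $g$ puts its direction in $F$.* Let $\omega_g=(t,i)$. The real run agrees with the shadow runs at $t$ and at $t^i$ as long as each query contains some other block, or contains both $t$ and $t^i$, or contains neither.

A query that opens $g$ is of none of these kinds. So if $g$ is opened, there is a first query of none of these kinds, and it is issued in all three runs. It contains no other block and exactly one of $t,t^i$. It therefore fixes attribute $i$, and $i\in F(t)\cup F(t^i)$. By (F1) and (1),
$$\Pr(g\text{ opened})\le\frac{\kappa^2}{n}\,\mathbb E_B\sum_c\sum_{i\in F(c)}\big(\nu(c)+\nu(c^i)\big)\le\frac{\kappa^2}{\gamma n}\,\mathbb E|F(c)|.$$
Apply (5) and sum over the $G$ seeds. ∎

**Lemma 4.2:** *If Line 4 is executed, then for an unrestricted attacker $\mathbb ET\le Cu\ln^2G\,\ln n/n$.*

**Proof.** A block-free query *probes* a guard at $c$ if it contains a neighbor $c^i$. The direction $i$ is unique, since a subcube containing two neighbors of $c$ contains $c$. Let $K$ be the largest number of guards probed by any block-free query, issued or not.

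*Step 1: openings require probes.* Fix a seed $g$. Condition on its guard's point $c$ and on all variables other than $\omega_g$. By (F1) and (2), each direction has probability between $\alpha/n$ and $1/(\alpha n)$, where $\alpha=\gamma^2/\kappa^2$.

Run the attacker with the seed $g$ deleted and its guard kept. Let $i_1,\dots,i_q$ be the distinct directions in which this guard is probed, in order. A query containing a block displays only that query's top block, whatever the seeds are. So the real run issues the same queries, up to and including the first probe of the true direction. It follows that $\Pr(g\text{ opened})\le q/(\alpha n)$.

With probability at least $\alpha/2$, the true direction is not among $i_1,\dots,i_{\lfloor q/2\rfloor}$. The real run then probes this guard at least $q/2$ times. Hence $\Pr(g\text{ opened})$ is at most $4/(\alpha^2n)$ times the expected number of probes of its guard. Summing over $g$,
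$$\mathbb ET\le\frac{4u\,\mathbb EK}{\alpha^2n}.$$

*Step 2: $K$ is small.* Put $L=\lceil\gamma^{-1}\ln G\rceil$, $J=(2n+1)^L$ and $\Lambda=\ln(JG)$. At most $J$ queries have at most $L$ predicates. Call such a query *small* if its $\nu$-mass is at most $\Lambda/G$.

With probability at least $1-Je^{-\Lambda}=1-1/G$, each of these queries that is not small contains a packing block. In that event, every block-free query lies inside a small query. For a query with more than $L$ predicates, this follows by keeping $L$ of them and using (2).

By (2), the points within distance one of a small query have mass at most $(1+L/\gamma)\Lambda/G$. By (F2) and (2), the guard points are independent with laws at most $(\kappa/\gamma)\nu$. The expected number of guards in that neighborhood is thus at most $K_0=(\kappa/\gamma)(1+L/\gamma)\Lambda$.

By the Chernoff bound, a sum of independent indicators with mean at most $K_0$ reaches $6K_0$ with probability at most $2^{-6K_0}\le e^{-\Lambda}$. A union bound gives $\Pr(K>6K_0)\le2/G$. Since $K\le G$ always, $\mathbb EK\le6K_0+2\le C\ln^2G\ln n$. ∎

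Overflows and empty answers can also leak information. To account for them, we define a *record* $\tau$ that determines the view of either kind of attacker. It begins with $B$. For each issued query that contains no packing block, it is extended as follows.

- Ask of each guard, in order, whether it lies in the query. At the first yes, record the guard's point and stop.
- If no guard lies in the query, ask the same of each seed. At every yes, record its $\omega$ and then its flag.

All yes and no answers are recorded too.

**Lemma 4.3:** *Along any segment, the Fisher information $I(z)=\mathbb E_z[(\partial_z\ln\Pr_z(\tau))^2]$ of the record satisfies*
$$I(z)\le\frac C{x^2}\Big(\frac{\mathbb E_zT}{\rho}+\frac{(1-\beta)u}{\rho^2}\Big).$$

**Proof.** A dot denotes $\partial_z$. We have $|\dot w|\le\kappa/x$, $|\dot f|\le2\kappa/x$ and $\int\dot w\,d\lambda=0$.

Call $(j,r)$ *touched* if some question about its guard or seed was answered yes. Let $V_j$ count the touched indices in group $j$, and let $T_j$ count its opened seeds. Then $\sum_jV_j\le u+T$.

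*Step 1: the score splits over groups.* Each entry after $B$ is a function of a single $\omega_{jr}$ or a single $R_j$, and the earlier entries determine which function is used. So, given $B$, the event that the record equals $\tau$ is a product event
$$\{\omega_{jr}\in A_{jr}\text{ and }R_j\in U_j\text{ for all }j,r\}.$$
The same is true of every initial part of the record. Until the real seed of group $j$ is opened, $U_j$ consists of the indices whose flags are not yet recorded.

Let $f_{jr}$ be the $\lambda^\rho$-average of $f(\cdot,r)$ over $A_{j1}\times\dots\times A_{j\rho}$. Up to factors independent of $z$, $\Pr_z(\tau)$ equals $\prod_j\sum_{r\in U_j}f_{jr}$. The score is therefore $\sum_jS_j$, where
$$S_j=\frac{\sum_{r\in U_j}\dot f_{jr}}{\sum_{r\in U_j}f_{jr}},\qquad|S_j|\le\frac{2\kappa^2}x .$$

Let $\chi_j$ be $\dot f/f$ evaluated at group $j$, so that $S_j=\mathbb E[\chi_j\mid\tau]$. The $\chi_j$ are independent with mean zero. By the product form, they remain independent given $\tau$. Thus $\mathbb E[S_jS_l]=\mathbb E[\chi_j\chi_l]=0$ for $j\ne l$, and $I(z)=\sum_j\mathbb ES_j^2$.

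*Step 2: spoiled groups.* Call group $j$ *spoiled* if $T_j>\rho/2$ or its real seed is opened. The first event has probability at most $2\mathbb ET_j/\rho$.

Suppose a new flag of the group is about to be recorded, and fewer than $\rho/2$ of its flags are known, all dummy. By the product form and (3), the new flag is real with conditional probability at most $2\kappa^2/\rho$. Summing over successive openings gives
$$\Pr(j\text{ spoiled})\le(2+2\kappa^2)\,\mathbb ET_j/\rho.$$
Spoiled groups therefore contribute at most $C\,\mathbb ET/(\rho x^2)$ to $I(z)$.

*Step 3: the other groups.* Let $Y_{jr}$ be the $\lambda$-average of $\dot w$ over $A_{jr}$, and let $Y_j=\sum_rY_{jr}$. By (3), $\sum_{r=1}^\rho\dot f_{jr}=(1-\beta)Y_j$. If group $j$ is not spoiled, then $U_j$ omits exactly $T_j\le\rho/2$ indices. Hence
$$|S_j|\le\frac{2\kappa}\rho\Big((1-\beta)|Y_j|+\frac{2\kappa T_j}x\Big),
\qquad\text{so}\qquad
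S_j^2\le C\Big(\frac{(1-\beta)Y_j^2}{\rho^2}+\frac{T_j}{\rho x^2}\Big).\tag{6}$$

To bound $\mathbb EY_j^2$, let $\Pr'$ be the law obtained by replacing the density of group $j$ by 1. The laws $\Pr_z$ and $\Pr'$ are within a factor $\kappa$ of each other. Under $\Pr'$, the variables $\dot w(t_{jr})$, $1\le r\le\rho$, have mean zero and are independent, both unconditionally and given $\tau$. Their conditional means are the $Y_{jr}$. As in Step 1, $\mathbb E'Y_j^2=\sum_r\mathbb E'Y_{jr}^2$.

Now fix every variable except $\omega_{jr}$. The sets $A_{jr}$ of the possible records partition the range of $\omega_{jr}$. At most one of these records leaves $(j,r)$ untouched, because in that case every question about it is answered no.

The integral of $\dot w$ over the set of that record is minus its integral over the other sets. Therefore $\mathbb E'|Y_{jr}|\le2(\kappa/x)\Pr'((j,r)\text{ touched})$. Using $|Y_{jr}|\le\kappa/x$ and changing measure twice,
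$$\mathbb EY_j^2\le2\kappa^4\,\mathbb EV_j/x^2 .$$
Insert this into (6), sum over $j$, and use $\sum_jV_j\le u+T$. ∎

We can now prove the main theorem. Define
$$W=\begin{cases}n/\ln G&\text{for valid-query attackers},\\ n/(\ln^2G\,\ln n)&\text{for unrestricted attackers, with Line 4},\end{cases}
\qquad
\sigma=\begin{cases}\rho W&\text{if }\beta=1,\\ \rho\min\{\rho,W\}&\text{if }\beta=0.\end{cases}$$

**Theorem 4.4:** *In the model of Section 2, let $0<\delta,p\le1$ and $\bar\varepsilon=\varepsilon+2\sqrt{3y/(\delta p)}$. BLOCK-GUARD inserts fewer than $(2k+3)\rho m$ dummies and has loss probability at most (4). It gives $(\varepsilon,\delta,p)$-privacy for every COUNT query that is uncertain over $[x,y]$, provided that*

$$\text{(a)}\quad y-x\ge\frac{3\bar\varepsilon}{\delta p},\qquad\qquad\text{(b)}\quad u\le\frac{\sigma}{C}\Big(\frac{\delta p\,x}{\bar\varepsilon}\Big)^2 .$$

**Proof.** Consider any rule that maps the attacker's view to an interval of length $\varepsilon$. We show that on each segment the interval contains $X$ with probability at most $\delta p$.

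Given $z$, the count $X$ has mean $z$ and variance at most $y$. So $|X-z|>\sqrt{3y/(\delta p)}$ has probability at most $\delta p/3$. Outside that event, covering $X$ means that $z$ lies in an interval of length $\bar\varepsilon$ determined by $\tau$. The probability of this is at most
$$\frac{\bar\varepsilon}{y-x}\sum_\tau\max_z\Pr\nolimits_z(\tau)
\le\frac{\bar\varepsilon}{y-x}\Big(1+\int_x^y\sum_\tau|\partial_z\Pr\nolimits_z(\tau)|\,dz\Big)
\le\frac{\bar\varepsilon}{y-x}+\bar\varepsilon\max_z\sqrt{I(z)},$$
where the last step uses Cauchy–Schwarz.

Lemmas 4.1 to 4.3 give $I(z)\le Cu/(\sigma x^2)$. By (a) and (b), each of the last two terms is at most $\delta p/3$. The total is at most $\delta p$, and averaging over segments preserves this bound.

Apply the bound to the rule that picks an interval of largest posterior probability. That largest probability has expectation at most $\delta p$. By Markov's inequality, it exceeds $\delta$ with probability at most $p$. ∎

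A condition like (a) is needed, since with too narrow a prior the attacker wins without issuing a query. Condition (b) has no ceiling of order $n$ on the slowdown. By (4), $G$ may be as large as $e^{\gamma n/3}$ while the loss probability stays exponentially small.

### 4.3 Number of Inserted Dummy Tuples

**Corollary 4.5:** *Fix $\gamma$, $\kappa$ and $0<\delta,p<1$; implied constants may depend on them. Suppose that the sensitive queries partition $\{0,1\}^n$, that each is uncertain over $[x,y]$, and that (a) holds. Suppose also that $|w-1|\le1/4$ and the owner knows $w$. Put*
$$\sigma^*=\frac{u(\varepsilon^2+x)}{x^2},\qquad \ell=\ln(m\sigma^*),$$
*and assume that $\sigma^*/n$ and $n/\ell$ exceed a sufficiently large constant. Let $N^*$ be the least expected number of dummies among schemes with $(\varepsilon,\delta,p)$-privacy and loss probability at most $(1-\delta)(1-p)/4$. Against valid-query attackers,*
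$$\Omega\Big(\frac{km\sigma^*}{n}\Big)\le N^*\le O\Big(\frac{km\sigma^*}{n}\,\ell\Big).$$
*Against unrestricted attackers, if the owner ranks the dummies, the same holds with the last factor $\ell$ replaced by $\ell^2\ln n$. If $\sigma^*\ge n^2$, the owner need not know $w$.*

**Proof.** Every sensitive query has $z_0=\Theta(x)$, and $\bar\varepsilon^2=\Theta(\varepsilon^2+x)$. Condition (a) forces $y\ge108$, so $z_0\ge4y/5\ge1$.

For the lower bound, suppose a scheme inserts $N$ dummies in expectation. Some query of the partition has $M\le(N+m)\nu(Q)=(1+N/m)z_0$. By Theorem 3.1, privacy for that query requires $\sigma^*=O(n+nN/(km))$. Since $\sigma^*/n$ is large, $N=\Omega(km\sigma^*/n)$.

For the upper bound, take $\beta=1$ and $\rho=\lceil A\sigma^*\ell/n\rceil$, where $A\ge3$ is a constant. In the unrestricted case take $\rho=\lceil A\sigma^*\ell^2\ln n/n\rceil$. Then $\ln G=O(\ell\ln A)$, so $\rho W=\Omega(A\sigma^*/\ln^2A)$, with constants independent of $A$. Thus (b) holds for large $A$. The bound (4) is small enough because $n/\ell$ is large.

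Finally, if $\sigma^*\ge n^2$ then $\rho\ge W$ for large $A$, so $\beta=0$ gives the same $\sigma$. ∎

The lower bound also explains why (b) involves $x^2$ where [DZDC09] has $x(m-x)$. An attacker who is not required to sample the whole table can spend all its queries inside $Q$.

### 4.4 Extensions

**Predictable attributes.** Suppose (1) holds for only $h$ of the attributes. Draw guard directions from those attributes, and count only them in $F(c)$. Then Lemma 4.1 and (4) hold with $h$ in place of $n$. Lemma 4.3 does not use (1). So Theorem 4.4 holds against valid-query attackers with $W=h/\ln G$.

**Confidence without a prior.** The plain version with uniform $\nu$ can be run on any database. Let $Q$ have at least one predicate, and let $[x,y]=[\frac34m\nu(Q),\frac54m\nu(Q)]$. Assume (a) and (b) with $p=1$.

The proof of Theorem 4.4, applied to the example segment of Section 2.2, bounds the average coverage of any interval rule by $\delta$. Hence every attacker in the relevant class has coverage at most $\delta$ on some $m$-tuple database. None can offer intervals of length $\varepsilon$ at a confidence level above $\delta$ that is valid for all databases.

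## 5. CASE STUDIES

**Drill-down attacks.** The drill-downs of HIDDEN-DB-SAMPLER [DDM07] and of the unbiased estimators of [DJJ+10] use only overflow notices and valid answers. They are valid-query attackers. Theorem 4.4 covers both, and any reweighting of their observations, with no change to the ranking.

**Comparison with COUNTER-SAMPLER.** Let $x=\Theta(m)$ and $\varepsilon\ge\sqrt m$, and let $n$ be at least a large constant times $\ln m$. At $b=n$, the guarantee of [DZDC09] gives a slowdown of order $n$, its maximum order.

That setting makes every $(n-1)$-predicate query containing a real tuple overflow. If the tuple's point query is to remain valid, all $n$ neighboring points must be occupied. For real tuples at pairwise distance at least three, this takes $nm$ dummies.

Balanced BLOCK-GUARD reaches the same slowdown with $O(km\ln m)$ dummies, against all valid-query attackers. For fixed $k$, with $nm$ dummies even the plain version reaches slowdown $\Omega(n^2/\ln(nm))$.

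## 6. RELATED WORK

Sampling attacks on hidden databases appear in [DDM07, DZD09], and estimators that bypass uniform sampling in [DJJ+10]. Later defenses use other mechanisms. Jin et al. [JZMD11] suppress SUM and COUNT by randomized generalization, and Zhang, Zhang and Das [ZZD12] treat keyword search engines. We know of no earlier near-matching bounds on the number of dummies.

Sheng et al. [SZTJ12] give optimal worst-case bounds for crawling. Ron and Tsur [RT14] study the estimation of a set's size by subset queries. Their lower bound for intervals also uses many look-alike regions that are costly to inspect. In both works the hard instance is chosen freely, whereas an owner must keep the tuples it is given.

Several of our tools have known antecedents. Charging a boundary edge to a satisfied conjunction, as in Lemma 4.1, is the standard argument for the average sensitivity of DNF formulas (see [Bop97]). Counting the excluded points adjacent to a subcube, as in Lemma 4.2, is used in DNF lower bounds for functions with few zeros; Granin and Maximov [GM15] attribute the method to D'yakonov. Lemma 4.3 follows Barnes, Han and Özgür [BHO20] in treating the score of an interactive transcript as a conditional expectation.

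## 7. FINAL REMARKS

For random Boolean data with unpredictable attributes, we have located the best slowdown obtainable from $N$ dummies at $nN/(km)$, up to logarithmic factors. Against valid-query attackers, one logarithm separates the two bounds. Closing that gap is open, as are the cases of dependent tuples and large categorical domains.

Our results are asymptotic, and we report no experiments. Like [DZDC09], we measure utility by the number of dummies. That measure ignores the cost of Line 4, which fills the pages of broad searches with dummies. A corresponding theory for utility weighted by the query workload would be valuable.
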